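# Worst-Case Privacy Limits of Dynamic Average Consensus without Shared Secrets: Bounded-Acceleration References and Planar Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic average consensus, each agent holds a time-varying reference and estimates the mean of all references. State decomposition has been proposed for hiding both the references and their derivatives from an eavesdropper. We study how much of this protection is compatible with a uniform bound $\epsilon$ on the tracking error. There are $n$ agents with references in $\mathbb R^m$, whose only known restriction is a bound $a$ on the Euclidean norm of the acceleration. Protocols are well posed, use ideal links and have no shared secrets. A computationally unbounded eavesdropper sees all messages and estimates. Privacy is the radius of uncertainty about the current value that is guaranteed in every run.

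We first show that state decomposition with uniformly bounded, reference-independent offsets guarantees no positive radius for the derivatives. We then prove that the best common radius for the derivatives is 1) exactly $\sqrt{2a\epsilon}$ for scalar references, attained by a delay; and 2) $(\sqrt{2\ln k}+o(1))\sqrt{a\epsilon}$ as $k=\min\{m,n\}\to\infty$, attained by disclosing past accelerations gradually. In planar formation control, position radii $\rho_i\le n\epsilon$ can be guaranteed if and only if $\sum_i\arcsin(\rho_i/(n\epsilon))\le\pi/2$.

## 1. Introduction

Dynamic average consensus lets a network follow the mean of signals that are measured at different nodes [2, 3]. It is used in sensor fusion, energy storage and multi-robot coordination. The rate of change of a signal is often as sensitive as the signal itself: it may be the velocity of a target or the power drawn from a battery.

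Several schemes aim to protect these signals. Kia, Cortés and Martínez [4] add a common signal that the adversary does not know. Maithripala and Lin [5] exchange cancelling masks over encrypted links, and Maithripala, Qiu and Lin [6] make these masks sinusoidal to cover the derivatives. All three need secrets shared between agents. Zhang, Li, Wang, Louati and Chen [1], extending the static method of Wang [7], need none. They split each state into a visible and a hidden part, and show that an eavesdropper on all links cannot confine a reference or its derivative to a bounded range. However, their indistinguishable runs have no common bound on the tracking error. This leaves open how much privacy remains once such a bound is required, and whether another protocol could give more.

Trade-offs with accuracy are known for differentially private static consensus [8]. Set-based privacy has been studied for static queries, where quantization is the main tool [9, 10], and for systems with bounded disturbances [11]. Releasing old data [12], refining a release step by step [13] and letting privacy expire [14] are established ideas in differential privacy. Our constructions borrow these ideas. To our knowledge, no earlier work gives matching bounds, over all protocols, for the privacy of a derivative.

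In this paper we measure privacy by the radius of the eavesdropper's uncertainty about the current value, guaranteed in every run. We assume an acceleration bound $a$, a uniform error bound $\epsilon$, ideal public links and no shared secrets. Write $k=\min\{m,n\}$. The references can then be hidden within a radius of order $\sqrt k\,\epsilon$, so Landau's interpolation inequality [15] would allow a radius of order $k^{1/4}\sqrt{a\epsilon}$ for the derivatives. We prove that the optimum is much smaller, namely $(\sqrt{2\ln k}+o(1))\sqrt{a\epsilon}$ as $k\to\infty$. Adding a bounded mask chosen independently of the reference guarantees no positive radius at all. We also find the exact region of reference and derivative radii for $m=1$, and the exact region of reference radii for $m=2$.

Section 2 sets up the model. Section 3 bounds the privacy of state decomposition and of arbitrary protocols, and Section 4 gives the matching constructions. Section 5 treats planar formation control, Section 6 evaluates an example, and Section 7 concludes.

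## 2. Preliminaries

### 2.1 Dynamic Average Consensus

Consider $n\ge2$ agents on a connected undirected graph with neighbor sets $\mathcal N_i$. Links carry real signals without noise or delay. Fix $a,\epsilon>0$. A reference $r_i:[0,\infty)\to\mathbb R^m$ is *admissible* if $f_i=\dot r_i$ exists and is $a$-Lipschitz in the Euclidean norm. Statements about second derivatives hold almost everywhere.

A *protocol* consists of public rules with the following properties.

1. Agent $i$ holds an admissible $r_i$ and a private choice $\sigma_i$ from a nonempty set $\Sigma_i$. This choice includes all its random numbers and signals. Every combination $(r_i,\sigma_i)_{i=1}^n$ is allowed, so there are no shared secrets. Each combination is called a *run*.
2. What agent $i$ sends during $[0,t]$ is a function of $\sigma_i$, of $r_i,f_i$ on $[0,t]$, and of what it receives during $[0,t]$. Its messages include its estimate $x_i$ of the average.
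3. For every run and every $t$, these relations have exactly one solution on $[0,t]$. The resulting record of all messages is denoted by $I(t)$.

The rules need not be linear, continuous or finite-dimensional. A protocol is *$\epsilon$-accurate* if there is a time $T$ such that $\|x_i(t)-\frac1n\sum_jr_j(t)\|\le\epsilon$ for all runs, all $i$ and all $t\ge T$.

The state decomposition scheme of [1] is

$$
\begin{aligned}
\dot x_i^\alpha&=f_i^\alpha+\kappa\sum_{j\in\mathcal N_i}(x_j^\alpha-x_i^\alpha)+\kappa(x_i^\beta-x_i^\alpha),\\
\dot x_i^\beta&=f_i^\beta+\kappa(x_i^\alpha-x_i^\beta),
\end{aligned}\tag{1}
$$

where $\kappa>0$, $f_i^\alpha+f_i^\beta=2f_i$ and $x_i^\alpha(0)+x_i^\beta(0)=2r_i(0)$. Only $x_i^\alpha$ is transmitted. We call $x_i^\alpha(0)-r_i(0)$ and $f_i^\alpha-f_i$ the *offsets* of agent $i$.

### 2.2 Privacy Definition

At time $t$ the eavesdropper knows the protocol, the bound $a$ and the record $I(t)$. Let $\mathcal C_i(t)$ be the set of references of agent $i$ that occur in some run with this record. These sets decrease with $t$. The possible current values are

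$$
S_i(t)=\{\bar r(t):\bar r\in\mathcal C_i(t)\},\qquad V_i(t)=\{\dot{\bar r}(t):\bar r\in\mathcal C_i(t)\}.
$$

Let $\operatorname{rad}$ denote the radius of the smallest enclosing ball. Then $\operatorname{rad}S_i(t)$ and $\operatorname{rad}V_i(t)$ are the best error bounds that the eavesdropper can certify for $r_i(t)$ and $f_i(t)$.

**Definition 1.** A protocol *guarantees* reference radii $\rho_i\ge0$ and derivative radii $\nu_i\ge0$ if there is a time $T$ such that $\operatorname{rad}S_i(t)\ge\rho_i$ and $\operatorname{rad}V_i(t)\ge\nu_i$ for all runs, all $i$ and all $t\ge T$.

The definition in [1] corresponds to infinite radii. Let $\rho^*$ be the supremum of the reference radii that an $\epsilon$-accurate protocol can guarantee to all agents at once. Define $\nu^*$ in the same way for the derivatives.

In [1], $r_i$ and $f_i$ are also assumed bounded, without known bounds. This changes nothing here, because an admissible reference on $[0,t]$ can always be continued by braking to rest. A known speed limit would give a different problem.

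## 3. Privacy Attack Model

The eavesdropper can test candidates for each agent separately. This is the rectangle property of communication protocols [16]. We combine it with two standard estimates for signed sums (see [17, 20]).

**Lemma 1.** *In every run of an $\epsilon$-accurate protocol and for every $t\ge T$,*

$$
S_1(t)+\dots+S_n(t)\ \text{ lies in a closed ball of radius } n\epsilon,\tag{2}
$$

$$
\frac1n\sum_i\operatorname{diam}S_i(t)\le\sqrt{2\pi k}\,\epsilon.\tag{3}
$$

*Proof.* For each $i$, take $(\bar r_i,\bar\sigma_i)$ from some run with record $I(t)$. With these data, agent $i$ answers the incoming messages of $I(t)$ by the outgoing messages of $I(t)$. By uniqueness, the combined run $(\bar r_i,\bar\sigma_i)_{i=1}^n$ also has record $I(t)$, and hence the same $x_1(t)$. Thus $\|\sum_i\bar r_i(t)-nx_1(t)\|\le n\epsilon$, which proves (2).

Let $d_i\in S_i(t)-S_i(t)$. By (2), every signed sum $\sum_i\pm d_i$ has norm at most $2n\epsilon$. Averaging its square over all signs gives $\sum_i\|d_i\|^2\le4n^2\epsilon^2$, so $\frac1n\sum_i\|d_i\|\le2\sqrt n\,\epsilon$. Also, $\sum_i|\langle d_i,\xi\rangle|\le2n\epsilon\|\xi\|$ for every $\xi$. Taking expectations for a standard Gaussian $\xi$ gives $\frac1n\sum_i\|d_i\|\le\sqrt{2\pi m}\,\epsilon$. The two bounds imply (3). ∎

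**Remark 1.** By (2), no protocol combines an infinite reference radius with a uniform error bound. This does not contradict [1, Theorem 3], which puts no common bound on the offsets.

To bound the derivative radii, fix a unit vector $e$. A *test run* is a run in which $r_i(t)=\frac12at^2e$ for every $i$. For a candidate $\bar r\in\mathcal C_i(t)$ in such a run, put $d=r_i-\bar r$ and $g=\langle d,e\rangle$. Since $\|ae-\ddot d\|\le a$,

$$
\|\ddot d\|\le2a,\qquad\|\ddot d\|^2\le2a\,\ddot g.\tag{4}
$$

Thus $g$ is convex, and a maneuver in any direction makes the candidate lose speed along $e$. We also use Taylor's formula, as in [15], in the form

$$
\|\dot d(t)\|\le\frac{\|d(t)\|+\|d(t-h)\|}{h}+\int_0^h\|\ddot d(t-s)\|\,ds,\qquad0<h\le t.\tag{5}
$$

We first apply these inequalities to additive masks.

**Theorem 1.** *Suppose that, for every $t$, the record $I(t)$ determines $r_i+\eta_i$ on $[0,t]$. Suppose that the signal $\eta_i$ depends only on $\sigma_i$ and that $\|\eta_i\|\le B$ at all times in all runs. Then, for every $t>0$,*

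$$
\inf_{\text{runs}}\operatorname{rad}V_i(t)\le4B/t,
$$

*so no positive $\nu_i$ is guaranteed. This applies to (1) if the two offsets of agent $i$ depend only on $\sigma_i$ and are bounded in norm by $B$ and $2\kappa B$, respectively.*

*Proof.* The linear functional $\Phi(\eta)=\langle\eta(0)-2\eta(t/2)+\eta(t),e\rangle$ is bounded on the possible masks. Given $0<\delta<t/2$, choose a test run in which $\Phi(\eta_i)$ is within $\delta^2$ of its supremum. A candidate with mask $\bar\eta$ has $d=\bar\eta-\eta_i$ on $[0,t]$. Hence $\|d\|\le2B$ there, and

$$
\int_0^t\min\{s,t-s\}\,\ddot g(s)\,ds=\Phi(d)\le\delta^2.
$$

Since $\ddot g\ge0$, we get $\int_\delta^{t-\delta}\ddot g\le\delta$. By (4) and the Cauchy–Schwarz inequality, $\int_0^t\|\ddot d\|\le4a\delta+\sqrt{2at\delta}$. Now (5) with $h=t$ gives

$$
\operatorname{rad}V_i(t)\le4B/t+4a\delta+\sqrt{2at\delta}.
$$

Letting $\delta\to0$ proves the first statement.

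For (1), define $\eta_i$ by $\dot\eta_i=-2\kappa\eta_i+f_i^\alpha-f_i$ and $\eta_i(0)=x_i^\alpha(0)-r_i(0)$. It depends only on the offsets, and $\|\eta_i\|\le B$. The eavesdropper runs the filters

$$
\dot z_i=\kappa\sum_{j\in\mathcal N_i}(x_j^\alpha-x_i^\alpha),\qquad\dot{\tilde z}_i=-2\kappa\tilde z_i+\dot z_i,\qquad z_i(0)=\tilde z_i(0)=0,
$$

the first of which is taken from the attack in [1]. Adding and subtracting the equations in (1) gives

$$
x_i^\alpha+x_i^\beta=2r_i+z_i,\qquad x_i^\alpha-x_i^\beta=2\eta_i+\tilde z_i.\tag{6}
$$

Therefore $r_i+\eta_i=x_i^\alpha-\frac12(z_i+\tilde z_i)$ is determined by the record. ∎

We next bound the privacy of an arbitrary protocol.

**Theorem 2.** *Suppose that an $\epsilon$-accurate protocol guarantees the radii $\rho_i$ and $\nu_i$.*

1. *If $m=1$, then*
$$
\sum_i\max\Big\{\rho_i,\frac{\nu_i^2}{2a}\Big\}\le n\epsilon.\tag{7}
$$
2. *For every $m$ and every $\lambda\ge1$,*
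$$
\frac1n\sum_i\nu_i\le\Big(\sqrt{2\ln k+8\ln\lambda}+\frac8\lambda\Big)\sqrt{a\epsilon}.\tag{8}
$$

*Proof.* Take one time $T$ for both accuracy and privacy, and fix a test run. For $t\ge T$, let $g_i^-(t)\le0\le g_i^+(t)$ be the infimum and supremum of $\langle r_i(t)-p,e\rangle$ over $p\in S_i(t)$. The width of $S_i(t)$ along $e$ is $w_i(t)=g_i^+(t)-g_i^-(t)$. Widths add under sums of sets, so (2) gives $\sum_iw_i(t)\le2n\epsilon$.

Fix $h>0$, let $t>T+h$, and take a candidate in $\mathcal C_i(t)$. It is also a candidate at every $s\in[T,t]$. Hence $g_i^-(s)\le g(s)\le g_i^+(s)$ and $|g(s)|\le2n\epsilon$ on that interval. By convexity,

$$
-\frac{4n\epsilon}{t-h-T}\le\dot g(t-h)\le\frac{4n\epsilon}{h}.\tag{9}
$$

Taylor's formula then gives

$$
\int_0^hs\,\ddot g(t-s)\,ds=g(t)-g(t-h)-h\dot g(t-h)\le J_i(t),\tag{10}
$$

where

$$
J_i(t)=g_i^+(t)-g_i^-(t-h)+\frac{4n\epsilon h}{t-h-T}
$$

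does not depend on the candidate.

At the times $t_j=T+jh$, $j\ge2$, we have

$$
J_i(t_j)-w_i(t_j)=g_i^-(t_j)-g_i^-(t_{j-1})+\frac{4n\epsilon}{j-1}.
$$

Since $g_i^-$ is bounded, the average of the right side over $2\le j\le N$ tends to zero as $N\to\infty$. Choose a subsequence of $N$ along which the average of each $w_i(t_j)$ converges, and call the limit $\bar w_i$. Then

$$
\liminf_{t\to\infty}J_i(t)\le\bar w_i,\qquad\liminf_{t\to\infty}\sum_iJ_i(t)\le\sum_i\bar w_i\le2n\epsilon.\tag{11}
$$

For the first claim, take $e=1$, so that $d=g$. The function $G(s)=\int_0^s\ddot g(t-\theta)\,d\theta$ is nondecreasing and satisfies $0\le G(s)\le2as$. By (10),

$$
G(h)^2=2\int_0^hG(s)G'(s)\,ds\le4aJ_i(t).
$$

Since $\dot d(t)=\dot g(t-h)+G(h)$, (9) shows that $V_i(t)$ lies in an interval of length

$$
2\sqrt{aJ_i(t)}+\frac{4n\epsilon}h+\frac{4n\epsilon}{t-h-T}.
$$

Hence $\nu_i\le\sqrt{a\bar w_i}+2n\epsilon/h$ by (11). On the line we also have $\rho_i\le\bar w_i/2$. Writing $(\cdot)_+$ for the positive part, we obtain

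$$
\sum_i\max\Big\{\rho_i,\frac{(\nu_i-2n\epsilon/h)_+^2}{2a}\Big\}\le\frac12\sum_i\bar w_i\le n\epsilon.
$$

Letting $h\to\infty$ gives (7).

For the second claim, let $0<\tau\le h$. By (4), (10) and the Cauchy–Schwarz inequality,

$$
\int_0^h\|\ddot d(t-s)\|\,ds\le2a\tau+\int_\tau^h\sqrt{2as\,\ddot g(t-s)}\,\frac{ds}{\sqrt s}\le2a\tau+\sqrt{2aJ_i(t)\ln(h/\tau)}.
$$

Insert this into (5) and use $\|d(s)\|\le\operatorname{diam}S_i(s)$. The resulting bound holds for every candidate, so it bounds $\operatorname{rad}V_i(t)$ and hence $\nu_i$. Average over $i$, and apply (3), the concavity of the square root and (11). This yields

$$
\frac1n\sum_i\nu_i\le\frac{2\sqrt{2\pi k}\,\epsilon}{h}+2a\tau+\sqrt{4a\epsilon\ln(h/\tau)}.
$$

The choice $\tau=\lambda^{-1}\sqrt{\epsilon/a}$ and $h=\lambda\sqrt{k\epsilon/a}$ gives (8), because $2\sqrt{2\pi}+2<8$. ∎

**Remark 2.** Definition 1 concerns the current derivative. No $\epsilon$-accurate protocol keeps old derivatives hidden in every run. Indeed, in a test run with $s>0$ and $t\ge T+3s$, convexity and $|g|\le2n\epsilon$ give $\int_{t-2s}^{t-s}\ddot g\le8n\epsilon/s$. By (2), (4) and (5), every candidate in $\mathcal C_i(t)$ satisfies

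$$
\|\dot d(t-s)\|\le4n\epsilon/h+4\sqrt{an\epsilon h/s},\qquad0<h\le s.
$$

With $h$ proportional to $\sqrt s$, this tends to zero as the age $s$ grows.

**Remark 3.** Keeping the estimates private changes little. If the data of agent $l$ are held fixed in the proof of Lemma 1, its estimate is unchanged whether or not it is transmitted. So (2) holds with the term $S_l(t)$ omitted. Theorem 2 then applies to the other $n-1$ agents, with $\epsilon$ replaced by $n\epsilon/(n-1)$.

## 4. Privacy Preservation via Gradual Disclosure

In all our constructions, agent $i$ computes a signal $y_i$ from its own data. The $y_i$ are added along a spanning tree, and the root sends back $x_i=\frac1n\sum_jy_j$. No message depends on itself, so this is a protocol. Its record is a function of the signals $y_j$ on $[0,t]$.

The simplest choice is to extrapolate from delayed data:

$$
y_i(t)=r_i(t-h_i)+h_if_i(t-h_i)\quad(t\ge h_i),\qquad y_i(t)=0\quad(t<h_i).\tag{12}
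$$

In high dimension we add a coarse description of the recent accelerations, which becomes finer as they age. Each agent leaves a long uncertainty along one direction only. Different agents use different directions, so these errors are small in the average.

Fix a unit vector $u$ and a resolution $0<\mu<a$, and put $b=\sqrt{a^2-\mu^2}$. Let $q_\perp$ denote the component of $q$ orthogonal to $u$. We divide the ball $\mathbb B=\{q:\|q\|\le a\}$ into *$\mu$-cells* and assign two points $P_\mu$, $Q_\mu$ to each cell.

- For each unit vector $v\perp u$, the set $\{\xi u+cv\in\mathbb B:c\ge b\}$ is a cell. On it, $P_\mu=bv$ and $Q_\mu=\frac12(a+b)v$.
- For each $q_\perp$ with $\|q_\perp\|<b$, the chord $\mathbb B\cap(q_\perp+\mathbb Ru)$ has half-length $\ell>\mu$. Cut it into $2^j$ equal cells, where $j\ge0$ is the integer with $\mu<2^{-j}\ell\le2\mu$. A cut point belongs to the cell on its $+u$ side. On each cell, $P_\mu=Q_\mu$ is the midpoint.

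The maps $P_\mu(q)$ and $Q_\mu(q)$ are Borel functions of $(\mu,q)$.

**Lemma 2.** *The cells have the following properties.*

1. *If $\mu\le\mu'<a$, then every $\mu$-cell lies in a $\mu'$-cell.*
2. *Both points $P_\mu(q)\pm\mu u$ lie in the $\mu$-cell of $q$.*
3. *The vector $q-Q_\mu(q)$ has a component of norm at most $2\mu$ along $u$, and at most $(a-b)/2$ orthogonal to $u$.*

*Proof.* As $\mu$ increases, $b$ decreases, so the cells of the first kind grow. A chord is either absorbed entirely by one of them, or is cut with an exponent $j$ that is no larger than before. This proves the first property.

A cell of the first kind contains $bv\pm\mu u$, and its points satisfy $|\xi|\le\mu$ and $b\le c\le a$. A cell of the second kind is parallel to $u$ and has half-length in $(\mu,2\mu]$. The other two properties follow. ∎

Take $k$ orthonormal vectors and assign one of them, $u_i$, to each agent, using each at most $\lceil n/k\rceil\le2n/k$ times. If $n_l$ agents use the $l$th vector, then $\sum_ln_l^2\le2n^2/k$. Hence, for all real $c_i$,

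$$
\Big\|\frac1n\sum_ic_iu_i\Big\|\le\sqrt{2/k}\,\max_i|c_i|.\tag{13}
$$

Set

$$
\Lambda=\ln(1+\sqrt k),\qquad\tau=\sqrt{\frac{4\epsilon}{a(\Lambda+12)}},\qquad h=\sqrt k\,\tau,\qquad\mu(s)=\frac{a\tau}{s+\tau}.
$$

Agent $i$ uses the cells for the direction $u_i$. It takes $y_i(t)=0$ for $t<h$, and for $t\ge h$ it takes

$$
y_i(t)=r_i(t-h)+hf_i(t-h)+\int_0^hs\,Q_{\mu(s)}\big(\dot f_i(t-s)\big)\,ds.\tag{14}
$$

Neither (12) nor (14) uses randomness.

**Theorem 3.** *On every connected graph and in every dimension, the following hold.*

1. *Protocol (12) is $\epsilon$-accurate if $\sum_iah_i^2/2\le n\epsilon$. It guarantees $\rho_i=ah_i^2/2$ and $\nu_i=ah_i$.*
2. *Protocol (14) is $\epsilon$-accurate and guarantees $\nu_i=2\Lambda\sqrt{a\epsilon/(\Lambda+12)}$ to every agent.*

*Consequently, for $m=1$, condition (7) describes exactly the radii that $\epsilon$-accurate protocols can guarantee, and $\nu^*=\sqrt{2a\epsilon}$. As $k=\min\{m,n\}\to\infty$,*

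$$
\nu^*=\big(\sqrt{2\ln k}+o(1)\big)\sqrt{a\epsilon}.\tag{15}
$$

*Proof.* For (12), Taylor's formula gives $\|y_i(t)-r_i(t)\|\le ah_i^2/2$ when $t\ge h_i$, which proves accuracy. The record $I(t)$ does not depend on $r_i$ after time $t-h_i$. Continuing from that time with acceleration $ae$ or $-ae$ gives two candidates. At time $t$, their values differ by $ah_i^2e$ and their derivatives by $2ah_ie$. This proves the first claim.

We next prove the accuracy of (14). For $t\ge h$,

$$
r_i(t)-y_i(t)=\int_0^hs\Big[\dot f_i(t-s)-Q_{\mu(s)}\big(\dot f_i(t-s)\big)\Big]ds.
$$

By Lemma 2, the component along $u_i$ has norm at most $\int_0^h2s\mu(s)\,ds\le2a\tau^2\sqrt k$. By (13), the average of these components has norm at most $2\sqrt2\,a\tau^2\le3a\tau^2$.

For the orthogonal component, substitute $z=1+s/\tau$. Then $\mu(s)=a/z$ and

$$
a-b=\frac{a}{z\,(z+\sqrt{z^2-1})}\le\frac a{2z(z-1)}.
$$

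The orthogonal component therefore has norm at most

$$
\int_0^hs\,\frac{a-b}2\,ds\le a\tau^2\int_1^{1+\sqrt k}\frac{dz}{4z}=\frac{a\tau^2\Lambda}4.
$$

The tracking error is thus at most $a\tau^2(\Lambda+12)/4=\epsilon$.

For privacy, fix a run, an agent $i$ and a time $t\ge h$. Let $r^\pm$ agree with $r_i$, together with their first derivatives, on $[0,t-h]$. Continue them with

$$
\ddot r^\pm(t-s)=P_{\mu(s)}\big(\dot f_i(t-s)\big)\pm\mu(s)u_i,\qquad0<s<h,
$$

and with zero acceleration after $t$. By Lemma 2, these accelerations lie in $\mathbb B$, so $r^\pm$ are admissible.

We check that replacing $r_i$ by $r^\pm$ leaves $y_i(t')$ unchanged for $h\le t'\le t$. The first two terms of (14) are unchanged, and so are the accelerations before $t-h$. At a time $\theta\in(t-h,t')$, the old and new accelerations share a $\mu(t-\theta)$-cell. Formula (14) reads them at resolution $\mu(t'-\theta)\ge\mu(t-\theta)$. By Lemma 2, they share a cell at that resolution too, and so contribute equally.

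Hence $r^\pm\in\mathcal C_i(t)$. Moreover,

$$
\dot r^+(t)-\dot r^-(t)=2u_i\int_0^h\mu(s)\,ds=2a\tau\Lambda\,u_i.
$$

Thus $\operatorname{rad}V_i(t)\ge a\tau\Lambda$, which is the second claim.

If $m=1$ and (7) holds, use (12) with $ah_i^2/2=\max\{\rho_i,\nu_i^2/(2a)\}$. The converse is Theorem 2. Finally, $2\Lambda/\sqrt{\Lambda+12}=\sqrt{2\ln k}+o(1)$, and (8) with $\lambda=\ln k$ gives the matching upper bound in (15). ∎

**Remark 4.** The references behave differently from their derivatives. By (13), the signals $y_i=r_i+\sigma_i\sqrt{k/2}\,\epsilon u_i$, with private constants $\sigma_i\in[-1,1]$, give an $\epsilon$-accurate protocol. Every value of $\sigma_i$ is compatible with every record. Together with (3), this shows that

$$
\sqrt{k/2}\,\epsilon\le\rho^*\le\sqrt{2\pi k}\,\epsilon.
$$

The much slower growth in (15) comes from the curvature of the ball of accelerations, expressed by (4). The guarantee proved for (14) exceeds that of the delay only when $k$ is about 200 or more.

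## 5. Application to Formation Control

### 5.1 Formation Control Objective

In the application of [1], robot $i$ measures the position $r_i(t)\in\mathbb R^2$ and velocity $f_i(t)$ of one target. The robots estimate the center of the targets by consensus, and each steers to a prescribed displacement from its estimate. An error in the estimate displaces the commanded formation, so $\epsilon$ is a design specification. We ask which position and velocity radii the consensus layer can guarantee. The steering controller plays no role in this question.

### 5.2 Protocol Design

Choose angles $\theta_i\ge0$ with sum $\pi/2$, and put $\Theta_j=\theta_1+\dots+\theta_j$ and $\Theta_0=0$. Define

$$
c_j=n\epsilon\,(\cos2\Theta_j,\ \sin2\Theta_j),\qquad v_i=\tfrac12(c_i-c_{i-1}).
$$

Robot $i$ picks one private constant $\sigma_i\in[-1,1]$ and uses

$$
y_i(t)=r_i(t)+\sigma_iv_i.\tag{16}
$$

No protocol hides the positions better than this family.

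**Theorem 4.** *Let $m=2$. An $\epsilon$-accurate protocol guaranteeing the reference radii $\rho_1,\dots,\rho_n$ exists if and only if every $\rho_i\le n\epsilon$ and*

$$
\sum_{i=1}^n\arcsin\frac{\rho_i}{n\epsilon}\le\frac\pi2.\tag{17}
$$

*In that case, (16) with $\theta_i\ge\arcsin(\rho_i/(n\epsilon))$ is such a protocol. Moreover,*

$$
\rho^*=n\epsilon\sin\frac\pi{2n},\qquad\sqrt{2a\epsilon}\le\nu^*\le2\sqrt{a\rho^*}<\sqrt{2\pi a\epsilon}.\tag{18}
$$

The proof is given in Appendix A.

**Remark 5.** The proof rests on an inequality for the circumradius of a sum of planar sets. The case of equally long segments is known [17, 18], as is the case of three arbitrary sets of equal radius [19]. Perimeter and mean-width arguments treat segments of given total length [21] and give a sharp bound independent of $n$ for convex sets [20]. Our argument refines the perimeter method. We have not found the version for arbitrary sets with prescribed radii in the literature.

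**Remark 6.** Under state decomposition, (6) shows that the public estimate $x_i^\alpha-z_i/2$ of $r_i$ has error $(x_i^\alpha-x_i^\beta)/2$. So whenever both sub-states are within $\epsilon$ of the center, the eavesdropper is within $\epsilon$ of the target. By (18), the optimum exceeds $\epsilon$ by a factor between $\sqrt2$ and $\pi/2$.

This gain requires the uncertainty to depend on direction, and (16) reveals one coordinate of each target. If $S_i(t)$ must have width at least $2\rho_i$ in every direction, then (2) forces $\sum_i\rho_i\le n\epsilon$. The delay (12) attains that bound.

## 6. Numerical Example

The four targets simulated in [1] have accelerations of norm at most $\sqrt{0.06^2+0.1^2}+\sqrt{0.02^2+0.08^2}<0.2$. We therefore take $n=4$, $m=2$ and $a=0.2$, and require $\epsilon=0.1$. The following values are computed from the formulas above.

| Protocol | Common position radius | Common velocity radius |
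|---|---|---|
| Delay (12), $h_i=1$ | $0.1$ | $0.2$ |
| Offsets (16), $\theta_i=\pi/8$ | $0.4\sin(\pi/8)\approx0.153$ | $0$ |
| Upper bound for all protocols | $0.4\sin(\pi/8)\approx0.153$ | $0.35$ |

For comparison, consider state decomposition with reference-independent offsets and $B=0.1$. By Theorem 1, its worst-case velocity radius at time $t$ is at most $0.4/t$.

## 7. Conclusion

For bounded-acceleration references and protocols without shared secrets, a uniform tracking bound limits the privacy that can be guaranteed in every run. Bounded reference-independent masks guarantee no protection of the derivatives. A delay is optimal for scalar references. Gradual disclosure attains the optimal derivative radius $(\sqrt{2\ln k}+o(1))\sqrt{a\epsilon}$ as the dimension and the number of agents grow. In the plane, (17) gives all attainable position radii. The exact value of $\nu^*$ in a fixed dimension $m\ge2$ remains open; for $m=2$, (18) determines it within a factor $\sqrt\pi$.

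## Appendix A. Proof of Theorem 4

*Necessity.* By (2) and scaling, it suffices to prove the following. If nonempty planar sets $S_i$ have their sum in a closed unit disc, then their radii $R_i=\operatorname{rad}S_i$ satisfy

$$
\sum_i\arcsin R_i\le\pi/2.\tag{19}
$$

Each $S_i$ lies in a translate of the disc, so $R_i\le1$. We may pass to closures and discard sets that are single points.

The center of the smallest disc containing $S_i$ lies in the convex hull of the points of $S_i$ on its boundary. By Carathéodory's theorem, two or three of these points suffice. Their hull $K_i$ is a diameter of that disc or an inscribed triangle with no obtuse angle. We regard a segment as having two sides, with opposite outer normals. By the law of sines, the sides of $K_i$ then have lengths $2R_i\sin\varphi_{il}$, where

$$
0<\varphi_{il}\le\pi/2,\qquad\sum_l\varphi_{il}=\pi.
$$

The convex polygon $K=\sum_iK_i$ lies in the unit disc. For a side $E$ of $K$ with outer unit normal $v$, consider the half-strip of points $p+sv$, with $p$ in the relative interior of $E$ and $s>0$. The nearest point of $K$ to $p+sv$ is $p$, so different sides have disjoint half-strips. Each half-strip meets the unit circle in an arc whose endpoints are at least $|E|$ apart. This arc has length at least $2\arcsin(|E|/2)$. Therefore

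$$
\sum_E\arcsin(|E|/2)\le\pi.
$$

The length of a side of $K$ is the sum of the lengths of the sides of the $K_i$ with the same outer normal. The arcsine is convex on $[0,1]$ and vanishes at zero, so it is superadditive. Hence

$$
\sum_{i,l}\arcsin(R_i\sin\varphi_{il})\le\pi.\tag{20}
$$

For $0<R\le1$, the function $H(\varphi)=\arcsin(R\sin\varphi)$ has $H'\ge0$ on $[0,\pi/2)$, and

$$
H'(\varphi)^2=1-\frac{1-R^2}{1-R^2\sin^2\varphi}
$$

is nonincreasing. So $H$ is concave on $[0,\pi/2]$, and $H(\varphi)\ge(2\varphi/\pi)\arcsin R$. The left side of (20) is thus at least $2\sum_i\arcsin R_i$. This proves (19).

*Sufficiency.* If (17) holds, we can choose $\theta_i\ge\arcsin(\rho_i/(n\epsilon))$ with sum $\pi/2$. Under (16), the reference $y_i-\sigma v_i$ is a candidate for every $\sigma\in[-1,1]$. Hence

$$
\operatorname{rad}S_i(t)\ge\|v_i\|=n\epsilon\sin\theta_i\ge\rho_i.
$$

A nonzero $v_i$ has polar angle $\Theta_{i-1}+\Theta_i+\pi/2$. These angles increase with $i$ within an interval of length less than $\pi$. For any unit vector $e$, the signs of $\langle v_i,e\rangle$ therefore change at most once. Since $c_n=-c_0$, there is an index $j$ with

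$$
\sum_i|\langle v_i,e\rangle|=\Big|\Big\langle\sum_{i\le j}v_i-\sum_{i>j}v_i,\ e\Big\rangle\Big|=|\langle c_j,e\rangle|\le n\epsilon.
$$

Thus $\|\sum_i\sigma_iv_i\|\le n\epsilon$, and (16) is $\epsilon$-accurate. Taking equal radii in (17) gives the value of $\rho^*$.

*Derivative bounds.* The lower bound in (18) is attained by (12) with $h_i=\sqrt{2\epsilon/a}$. For the upper bound, (2), (19) and Jensen's inequality give $\frac1n\sum_i\operatorname{rad}S_i(t)\le\rho^*$ for all $t\ge T$. For an admissible $\bar r$, the derivative $\dot{\bar r}(t)$ is within $ah/2$ of $(\bar r(t)-\bar r(t-h))/h$. For $t\ge T+h$, this gives

$$
\operatorname{rad}V_i(t)\le\frac{\operatorname{rad}S_i(t)+\operatorname{rad}S_i(t-h)}h+\frac{ah}2.
$$

Averaging over $i$ and taking $h=2\sqrt{\rho^*/a}$ yields $\nu^*\le2\sqrt{a\rho^*}$. The last inequality in (18) follows from $\rho^*<\pi\epsilon/2$. ∎
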